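# A Critical Market Share for Product Cross-sell in the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear threshold model for cross-sell of Narayanam and Nanavati [1], an add-on is sold only to owners of a base product. Thresholds are independent, uniform on $[0,1]$ for the base product and uniform on $[0,a]$ for the add-on, where $0<a<1$. We ask how much of the base product's market the add-on must inherit when every seed receives both products. Our contributions are as follows. (i) On every network, a node that obtains the base product with probability $x$ obtains the add-on with probability at least $(x-a)/(1-a)$. The resulting bound on expected market shares is sharp, and no positive share is guaranteed when $x\le a$. (ii) For one pair of products, we derive an explicit revenue guarantee, with arbitrarily small error per node, for a greedy algorithm with an enlarged budget. The enlargement depends only on the error and on the ratio of the two sample costs. (iii) Improving this guarantee is NP-hard, even with unit costs and any constant enlargement of the budget.

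**Keywords** Social networks, influence maximization, cross-sell, linear threshold model, correlation inequality, bicriteria approximation.

## 1 Introduction

In influence maximization [2], a company gives samples to a few members of a social network and relies on word of mouth to reach the others. Narayanam and Nanavati [1] extended this problem to a *base product* and an *add-on* that is useful only to owners of the base product. In their LT-CP model, both products spread by linear thresholds over the same weighted graph. A customer who obtains the base product draws a threshold for the add-on from the shorter interval $[0,a]$. The associated budgeted seeding problem is called B-IMCP.

Two effects compete in this model:

- *Lower thresholds:* an owner of the base product needs less persuasion to buy the add-on.
- *Restricted paths:* the add-on must reach each customer along a path consisting entirely of owners of the base product.

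The second effect compounds along long paths. One might therefore expect networks in which almost everybody buys the base product and almost nobody buys the add-on. This leads to our question:

> *If every seed receives both products, does a large market for the base product force a large market for the add-on, whatever the network?*

We show that it does, and that the critical market share is exactly $a$. Throughout, we consider one pair of products and fix $0<a<1$. We write $n$ for the number of nodes and $t_+=\max(t,0)$.

**(A) Structural Aspects:** Call the seeds *bundled* if the two products have the same seed set. For bundled seeds, every network and every node $u$, we prove
$$\Pr[u\text{ lacks the add-on}]\ \le\ \frac{1}{1-a}\,\Pr[u\text{ lacks the base product}]. \tag{1}$$
The inequality survives conditioning on any decreasing event of the final state (Theorem 1). For example, take $a=0.2$, one of the values used in [1]. An expected base share of 60% then guarantees an expected add-on share of 50%. A base share of 19% guarantees no positive share.

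The closure of the set of attainable pairs of shares is the triangle with vertices $(0,0)$, $(a,0)$ and $(1,1)$ (Theorem 2). We also find the best constant in (1) for every continuous concave distribution of add-on thresholds on $[0,1]$. No constant works if the base thresholds instead have a continuous distribution function that vanishes at $0$ and lies strictly above the uniform one on $(0,1)$ (Theorem 3).

**(B) Algorithmic Aspects:** Let the benefits per sale be $b_1,b_2$, scaled so that $b_1+b_2=1$, and let the sample costs be $c_1,c_2$. Define
$$R(s)=b_1s+b_2\,\frac{(s-a)_+}{1-a}. \tag{2}$$
Suppose that the optimal revenue with budget $B$ is $sn$. A randomized greedy algorithm then earns at least $(R(s)-3\varepsilon/(1-a))\,n$ with budget $(1+c_2/c_1)\lceil\ln(1/\varepsilon)\rceil B$ (Theorem 4). This holds although the revenue is not submodular.

**(C) Hardness Aspects:** The curve $R$ is optimal. It is NP-hard to beat it by an additive constant, even on directed acyclic networks with unit costs and with any constant multiple of the budget (Theorem 5). Thus $a$ is also a computational threshold. Suppose that only the add-on earns money. With unit costs and a constant multiple of the budget, one can efficiently secure a constant share of the market when the optimal share is a constant above $a$. Doing so is NP-hard when the optimal share is only promised to be at least a constant below $a$.

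### 1.1 Novelty of This Paper

To our knowledge, no network-independent lower bound on the add-on's market share was known for this model. The main new step is the conditional inequality of Theorem 1, whose form permits an induction even on graphs with cycles. The greedy algorithm is standard. What is new is its guarantee for the add-on and the matching hardness result.

## 2 Relevant Work

We group the closest work under three headings.

*Influence Maximization with One Product:* Kempe, Kleinberg and Tardos [2] proved that linear threshold spread is submodular, so the greedy analysis of [3] applies. Mossel and Roch [4] extended this to submodular threshold functions. Our algorithm uses the reverse sampling of Borgs *et al.* [5], and it trades extra seeds for coverage as in Goyal *et al.* [6]. Liu and Tao [7] proved APX-hardness for linear thresholds on acyclic graphs. Strong inapproximability is known for non-submodular thresholds [8, 9]. We borrow from those two papers the idea of layered gadgets that widen a gap between activation probabilities.

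*Complementary Products:* The analysis in [1] treats the add-on's spread as a function of its own seeds. When both seed sets vary, the revenue is not submodular (Example 1), so we cannot use the guarantee given there. Lu, Chen and Lakshmanan [10] introduced a comparative independent cascade model, whose submodular cases were classified by Chen and Zhang [11]. The sandwich method of [10] handles other cases with a ratio that depends on the instance. Our Corollary 1(b) is a sandwich bound for the number of non-buyers whose ratio is independent of the network.

The closest algorithmic result is due to Banerjee, Chen and Lakshmanan [12]. They show that greedy bundling gives a $(1-1/e-\varepsilon)$-approximation of welfare in a utility-driven model. In that model a live edge carries all products and valuations are common to all nodes. In LT-CP each node has independent thresholds for the two products, so the cascades can separate even when they start together.

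*Dependent Contagions:* Infections that require an earlier infection have been studied on random graphs [13, 14]. Lanchier and Zhang [15] study infections within a host population on a lattice. These works concern particular families of graphs, whereas (1) holds on all finite networks. Our proof is close in spirit to the conditional correlation inequalities of van den Berg, Häggström and Kahn [16], which also use induction on the vertex set. We do not use their theorems.

## 3 The Model and Its Critical Market Share

### 3.1 The LT-CP Model

A *network* is a finite directed graph $G=(V,E)$ without loops, with weights $w_{ji}\ge0$ such that $\sum_j w_{ji}\le1$ for each $i$. Put $f_i(A)=\sum_{j\in A}w_{ji}$. Node $i$ has a base threshold $\theta_i$ and an add-on threshold $\eta_i$, and all thresholds are independent. Write
$$\varphi_i(z)=\Pr[\theta_i\le z],\qquad \psi_i(z)=\Pr[\eta_i\le z].$$
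The LT-CP model is the case $\varphi_i(z)=z$ and $\psi_i(z)=\min(1,z/a)$. We assume this case unless we say otherwise. Drawing $\eta_i$ in advance is equivalent to drawing it when $i$ obtains the base product.

Given seed sets $S_1,S_2$, the final sets of owners are as follows.

- The set $X$ of base owners is the smallest set containing $S_1$ and every $i$ with $f_i(X)\ge\theta_i$.
- The set $Y$ of add-on owners is the smallest set containing $S_2\cap X$ and every $i\in X$ with $f_i(Y)\ge\eta_i$.

Thus $Y\subseteq X$, and both sets grow with the seed sets. The *state* of node $i$ is
$$\xi_i=\mathbf 1[i\in X]+\mathbf 1[i\in Y]\in\{0,1,2\}.$$

### 3.2 The B-IMCP Problem

Let $\Gamma(S_1)=\mathbb E|X|$ and $\Delta(S_1,S_2)=\mathbb E|Y|$. The revenue is
$$\sigma(S_1,S_2)=b_1\Gamma(S_1)+b_2\Delta(S_1,S_2),$$
where $b_1,b_2\ge0$ and $b_1+b_2=1$. Given costs $c_1,c_2>0$, let $\mathrm{OPT}(B)$ be the maximum revenue subject to $c_1|S_1|+c_2|S_2|\le B$.

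*Example 1.* Let nodes 1 and 2 each point to node 3 with weight $w\in(0,a/2]$. If one of them receives both products, node 3 buys the add-on with probability $w^2/a$. If both do, it buys with probability $4w^2/a$. All other contributions are additive. Seeding both nodes therefore earns $2b_2w^2/a$ more than the sum of the two separate revenues. For $b_2>0$, the revenue is not submodular in the seeds taken jointly, so Lemma 2 of [1] does not hold in that sense.

### 3.3 Properties of the Model

Define $L(0)=-a$, $L(1)=1-a$ and $L(2)=0$. Then
$$L(\xi_u)=\mathbf 1[u\in X]-a-(1-a)\mathbf 1[u\in Y]=(1-a)\mathbf 1[u\notin Y]-\mathbf 1[u\notin X]. \tag{3}$$
So (1) says that $\mathbb E\,L(\xi_u)\le0$. We prove a stronger statement, under the assumption that for all $i$ and all $z\in[0,1]$,
$$\varphi_i(z)\le z,\qquad \psi_i(z)\ge\frac{z}{a+(1-a)z}. \tag{4}$$
The LT-CP model satisfies (4), because $a+(1-a)z\ge\max(a,z)$.

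**Theorem 1.** *Assume (4) and $S_1=S_2=S$. For every network, every node $u$ and every coordinatewise non-increasing function $g:\{0,1,2\}^V\to[0,\infty)$,*
$$\mathbb E\big[g(\xi)\,L(\xi_u)\big]\le0.$$

*Proof.* We use induction on $|V|$, simultaneously for all networks, seed sets, nodes $u$ and functions $g$. There is nothing to prove for the empty network. If $u\in S$, then $L(\xi_u)=0$. So assume $u\notin S$.

*Step 1: delete $u$.* Remove $u$ and its edges, and keep all other weights, seeds and thresholds. Let $X',Y',\xi'$ be the outcome in the smaller network, and put
$$W=f_u(X'),\qquad Z=f_u(Y').$$
These quantities are independent of $(\theta_u,\eta_u)$. Let $(\xi',0)$ be the extension of $\xi'$ that gives $u$ state $0$. We need three facts.

1. We have $\xi\ge(\xi',0)$. Indeed, every sequence of purchases allowed in the smaller network is allowed in $G$.
2. If $\theta_u>W$, then $\xi=(\xi',0)$. In this case $X'$ is closed under the base rule in $G$, so $X=X'$. The definitions of $Y$ and $Y'$ then coincide.
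3. If $\theta_u\le W$, then $u\in X$. If also $\eta_u\le Z$, then $u\in Y$. Both statements follow from Fact 1.

Put $g_0=g(\xi',0)$. Fact 1 gives $0\le g(\xi)\le g_0$. With Facts 2 and 3, this yields the pointwise bound
$$g(\xi)L(\xi_u)\le g_0\Big((1-a)\,\mathbf 1[\theta_u\le W,\ \eta_u>Z]-a\,\mathbf 1[\theta_u>W]\Big). \tag{5}$$

*Step 2: average over the thresholds of $u$.* Let $D=a+(1-a)Z$. Given all other thresholds, the bracket in (5) has expectation
$$(1-a)\varphi_u(W)\big(1-\psi_u(Z)\big)-a\big(1-\varphi_u(W)\big).$$
This expression is non-decreasing in $\varphi_u(W)$ and non-increasing in $\psi_u(Z)$. Also, $(1-a)(1-Z/D)=a(1-D)/D$. By (4), the expression is therefore at most
$$\frac{aW(1-D)}{D}-a(1-W)=\frac aD\,(W-D). \tag{6}$$
By (3),
$$W-D=\sum_{j\ne u}w_{ju}L(\xi'_j)-a\Big(1-\sum_{j\ne u}w_{ju}\Big)\le\sum_{j\ne u}w_{ju}L(\xi'_j). \tag{7}$$

*Step 3: apply the induction hypothesis.* Combining (5)–(7) gives
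$$\mathbb E\big[g(\xi)L(\xi_u)\big]\le\sum_{j\ne u}w_{ju}\,\mathbb E\big[\tilde g(\xi')L(\xi'_j)\big],\qquad \tilde g(\xi')=\frac{a\,g(\xi',0)}{a+(1-a)f_u(Y')}.$$
The numerator of $\tilde g$ is non-negative and non-increasing in $\xi'$. The denominator is positive and non-decreasing in $\xi'$. So the induction hypothesis applies to $\tilde g$, and every term on the right is at most $0$. ∎

*Note:* Even for $g=1$, the function $\tilde g$ need not be constant. This is why the induction requires the conditional statement.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

(a) *$\Pr[u\in X]\le a+(1-a)\Pr[u\in Y]$ for every node $u$. Equivalently, $\Pr[u\in X\setminus Y]\le a\Pr[u\notin Y]$.*

(b) *$n-\Gamma(S)\le n-\Delta(S,S)\le\big(n-\Gamma(S)\big)/(1-a)$.*

(c) *If $\Pr[|Y|\le t]>0$, the conditional expectation of $|X|$ given $|Y|\le t$ is at most $an+(1-a)t$.*

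(d) *$\Pr[U\cap Y=\emptyset]\le(1-a)^{-|U|}\Pr[U\cap X=\emptyset]$ for every $U\subseteq V$.*

*Proof.* Take $g=1$ for (a). Summing over $u$ and using $Y\subseteq X$ gives (b). For (c), take $g=\mathbf 1[|Y|\le t]$ and sum over $u$. For (d), start from $\prod_{u\in U}(1-a)\mathbf 1[u\notin Y]$ and replace the factors by $\mathbf 1[u\notin X]$, one at a time. At each step the product of the other factors is an admissible $g$. By (3), the expectation does not decrease. ∎

### 3.4 Sharpness

A node has *type* $(x,y)$ if it lies in $X$ with probability $x$ and in $Y$ with probability $y$. In an acyclic network, a non-seed node $i$ with $W=f_i(X)$ and $Z=f_i(Y)$ has type
$$\big(\mathbb E\,\varphi_i(W),\ \mathbb E[\varphi_i(W)\psi_i(Z)]\big). \tag{8}$$
In LT-CP, a non-seed node whose only incoming edge has weight 1 almost surely copies the state of its in-neighbor. We say that it *follows* that neighbor.

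Let $T(d,h,c)$ be the complete $d$-ary tree of height $h$, with edges of weight $c/d$ directed toward the root, where $0<c\le1$. Write $T(d,h)$ when $c=1$. Only the leaves may receive edges from outside the tree.

**Lemma 1.** *Suppose that such a tree lies in an acyclic network and contains no seeds, and that its leaves have independent states of type $(x,y)$.*

(a) *In LT-CP, the root of $T(d,h)$ has type $(x,y')$ with $y'\le\big((x+1/d)/a\big)^h$.*

(b) *Suppose that all nodes have the same continuous distribution functions $\varphi,\psi$. As $d\to\infty$ with $h$ fixed, the type of the root of $T(d,h,c)$ converges to the $h$-th iterate of*
$$(x,y)\mapsto\big(\varphi(cx),\ \varphi(cx)\psi(cy)\big).$$

*Proof.* The children of any node have independent states of a common type. In (a), if that type is $(x,y)$, then $\mathbb EW=x$. Since $Y\subseteq X$,
$$\mathbb E[W\psi(Z)]\le\frac{\mathbb E[WZ]}a=\frac{y/d+(1-1/d)xy}{a}\le\frac{x+1/d}{a}\,y.$$
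Iterating proves (a). For (b), use induction on $h$. At the root, $W$ and $Z$ have convergent means and variances at most $1/d$. Now apply (8) and bounded convergence. ∎

**Theorem 2.** *In LT-CP, the closure of the set of pairs $(\Gamma(S)/n,\ \Delta(S,S)/n)$, over all networks and seed sets, is the triangle with vertices $(0,0)$, $(a,0)$ and $(1,1)$.*

*Proof.* Corollary 1(b) places every pair in the triangle. Conversely, take one seed, a number $q\in(0,a)$ and $d>1/(a-q)$. Join the seed to each leaf of $T(d,h)$ with weight $q$. By Lemma 1(a), the type of the root tends to $(q,0)$ as $h\to\infty$.

Now add many nodes, each of which follows the seed, follows the root, or is isolated. By choosing their proportions, we approximate any convex combination of $(1,1)$, $(q,0)$ and $(0,0)$. Finally let $q\uparrow a$. ∎

We next vary the threshold distributions.

**Theorem 3.** *Let the seeds be bundled, and let all nodes have the same continuous distribution functions $\varphi,\psi$, both equal to $0$ at $0$ and to $1$ at $1$.*

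(a) *If $\varphi(z)=z$ and $\psi$ is concave on $[0,1]$, then the supremum of $\Pr[u\in X\mid u\notin Y]$ over all networks, seed sets and nodes is*
$$a_\psi=\sup_{0<z<1}\frac{z\,(1-\psi(z))}{(1-z)\,\psi(z)}.$$
*Equivalently, the best constant in (1) is $1/(1-a_\psi)$, read as infinite when $a_\psi=1$.*

(b) *If $\psi(z)=\min(1,z/a)$ and $\varphi(z)>z$ for all $z\in(0,1)$, then there are networks with nodes of type arbitrarily close to $(1,0)$.*

*Proof.* (a) Continuity and concavity give $0<a_\psi\le1$. If $a_\psi<1$, its definition is a rearrangement of (4) with $a=a_\psi$, so Corollary 1(a) gives the upper bound. If $a_\psi=1$, the upper bound is trivial.

For the lower bound, fix $z\in(0,1)$ and $0<x<z/\psi(z)$. Put $r=x\psi(z)/z<1$. Concavity and monotonicity give $x\psi(y)\le r\max(y,z)$. Hence the iterates of $y\mapsto x\psi(y)$ eventually fall below $z$.

Join a seed to the leaves of $T(d,h)$ with weight $x$. By (8) and Lemma 1(b), for suitable $h$ and $d$ the root $u$ has type $(x,y)$ with $y<z$. Thus
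$$\Pr[u\in X\mid u\notin Y]=\frac{x-y}{1-y}\ge\frac{x-z}{1-z}.$$
As $x\uparrow z/\psi(z)$, the right side tends to the ratio defining $a_\psi$.

(b) Choose $z_0\in(0,1)$ with $q=\varphi(z_0)<a$, and let $c=z_0/q<1$. Join a seed to the leaves of $T(d,h,c)$ with weight $z_0$. The map of Lemma 1(b) keeps the first coordinate at $q$ and multiplies the second by at most $q/a<1$. So there are nodes of type arbitrarily close to $(q,0)$.

With $c=1$, the iterates of $(q,0)$ tend to $(1,0)$, because $\varphi(z)>z$ on $(0,1)$. Fix a large $h'$. As the leaves of $T(d',h')$, use the roots of copies of the first construction that share only the seed. The claim follows from the continuity of the $h'$-th iterate and Lemma 1(b). ∎

## 4 Greedy Algorithm for the B-IMCP Problem

Corollary 1 suggests optimizing the base product alone and giving both products to the chosen seeds.

A *reverse sample* [5] is generated as follows. Start at a uniformly random node. From the current node $i$, move to $j$ with probability $w_{ji}$, and stop with the remaining probability. Stop also when a node repeats. The sample is the set of visited nodes. By the live-edge description of the linear threshold model [2], it meets $S$ with probability $\Gamma(S)/n$.

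---
**Algorithm 1** Greedy Selection of Bundled Seeds (for $B\ge c_1$ and $0<\varepsilon<1$)

1. Set $k=\lfloor B/c_1\rfloor$, $K=\min\{n,\ k\lceil\ln(1/\varepsilon)\rceil\}$ and $S=\emptyset$.
2. Draw $M=\lceil(n+1)/\varepsilon^2\rceil$ independent reverse samples.
3. Repeat $K$ times: add to $S$ a new node that lies in the largest number of samples not yet met by $S$.
4. Return $S_1=S_2=S$.

---

**Running Time of Algorithm 1** Each sample has at most $n$ nodes. If we keep a counter for each node, the algorithm makes $O(n^2/\varepsilon^2)$ walk steps and counter operations. It does not use $a$, $b_1$ or $b_2$, and it never simulates the add-on.

### 4.1 Analysis of Algorithm 1

**Theorem 4.** *Consider LT-CP with $B\ge c_1$, and let $s=\mathrm{OPT}(B)/n$. The output of Algorithm 1 costs at most $(1+c_2/c_1)\lceil\ln(1/\varepsilon)\rceil B$. With probability at least $1-e^{-n}$, it satisfies*
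$$\sigma(S,S)\ge\Big(R(s)-\frac{3\varepsilon}{1-a}\Big)n.$$

*Proof.* The cost is $(c_1+c_2)K$, which obeys the stated bound.

Let $\hat\Gamma(A)$ be $n$ times the fraction of samples that meet $A$. By Hoeffding's inequality and a union bound, $|\hat\Gamma(A)-\Gamma(A)|\le\varepsilon n$ for all $A\subseteq V$, except with probability at most $2^{n+1}e^{-2M\varepsilon^2}\le e^{-n}$. Assume that these estimates hold.

Let $(S_1^*,S_2^*)$ be optimal. Then $|S_1^*|\le k$. Since $Y\subseteq X$, we also have $\Gamma(S_1^*)\ge sn$. For a coverage function, $K$ greedy steps attain at least a fraction $1-e^{-K/k}$ of the value of any set of at most $k$ elements [3]. Hence $\hat\Gamma(S)\ge\hat\Gamma(S_1^*)-\varepsilon n$, which also holds trivially if $K=n$. It follows that $\Gamma(S)\ge(s-3\varepsilon)n$.

Corollary 1(b) gives $\sigma(S,S)\ge nR(\Gamma(S)/n)$. The function $R$ is non-decreasing with slope at most $1/(1-a)$, and the theorem follows. ∎

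## 5 Optimality of the Guarantee

Theorem 2 concerns a given seed set. It leaves open whether a better algorithm could choose seeds that avoid the loss in (2). We now show that this is NP-hard.

**Theorem 5.** *Fix rational $a,s\in(0,1)$, benefits $b_1,b_2$, and constants $\lambda\ge1$ and $\varepsilon>0$. There is a polynomial-time reduction from SAT to B-IMCP in the LT-CP model, on acyclic networks with $c_1=c_2=1$, such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}(B)\ge(s-\varepsilon)n$;*
- *otherwise, $\mathrm{OPT}(\lambda B)\le(R(s)+\varepsilon)n$.*

The revenue of a given solution can be estimated by simulation. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm using a constant multiple of the budget can guarantee a continuous curve that exceeds $R$ anywhere in $(0,1)$.

We first build a gadget whose output owns the base product with probability at most $a$. The add-on accompanies the base product almost always if the right inputs are seeded, and almost never if no matching pair is seeded.

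**Lemma 2.** *Fix a finite set $\Sigma$, a map $\pi:\Sigma\to\Sigma$ and a rational $\varepsilon$ with $0<\varepsilon<\min(a,1-a)$. There is an acyclic network with an output $o$ and with inputs $v_0$ and $\ell_\tau,r_\tau$ $(\tau\in\Sigma)$, which have no incoming edges, with the following properties. Suppose that some inputs receive both products and that there are no other seeds. Call $\tau$ matched if both $\ell_\tau$ and $r_{\pi(\tau)}$ are seeds. Then:*

(i) *$\Pr[o\in X]\le a$;*

(ii) *if $v_0$ is a seed and some label is matched, then $\Pr[o\in Y]\ge a-3\varepsilon$;*

(iii) *if no label is matched, then $\Pr[o\in Y]\le\varepsilon$.*

*Proof.* We choose the parameters in the following order. Let $q=a-\varepsilon$, and pick a rational $q'$ with $a<q'<\min(1,2a)$. Put
$$p=\frac{q'-a}{1-a},\qquad y_0=\frac{(1-\varepsilon)\,p\,\varepsilon}{|\Sigma|}.$$
Since $1-\varepsilon>a$, the iterates of $y\mapsto(1-\varepsilon)\min(1,y/a)$ from $y_0$ reach $1-\varepsilon$. By Lemma 1(b), we can choose $d,h$ so that independent leaves of type $(1-\varepsilon,y_0)$ put the root of $T(d,h)$ in $Y$ with probability at least $1-2\varepsilon$. Finally choose $d_0$, and then $h_0$, so that
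$$\kappa=\frac{\max(q,q'/2)+1/d_0}{a}<1,\qquad(1+|\Sigma|d^h)\,\kappa^{h_0}\le\varepsilon.$$

The gadget consists of three kinds of trees.

- The *carrier* is a copy of $T(d_0,h_0)$. Each leaf receives weight $q$ from $v_0$.
- A *$\tau$-detector* is a copy of $T(d_0,h_0)$. Each leaf receives weight $q'/2$ from each of $\ell_\tau$ and $r_{\pi(\tau)}$.
- The *amplifier* is a copy of $T(d,h)$ with root $o$. Each leaf receives weight $1-\varepsilon$ from the root of the carrier. Each leaf also has its own $\tau$-detector for every $\tau\in\Sigma$, and receives weight $\varepsilon/|\Sigma|$ from the root of each.

The inputs have deterministic states, so Lemma 1(a) applies to the carrier and to the detectors.

(i) By (8), base probabilities propagate linearly. Hence $\Pr[o\in X]\le(1-\varepsilon)q+\varepsilon\le a$.

(ii) Let $\tau$ be matched. The root of each $\tau$-detector lies in $X$ with probability $q'$. By Corollary 1(a), it lies in $Y$ with probability at least $p$.

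The root of the carrier lies in $X$ with probability $q$. Condition on its state being $1$, or on its state being $2$. In either case the leaves of the amplifier are independent. By (8) and $\psi(z)\ge z$, each lies in $X$ with probability at least $1-\varepsilon$ and in $Y$ with probability at least $y_0$. Their states therefore stochastically dominate independent states of type $(1-\varepsilon,y_0)$. The state of $o$ is monotone in the states of the leaves, so
$$\Pr[o\in Y]\ge q(1-2\varepsilon)\ge a-3\varepsilon.$$

(iii) Every detector leaf now has base probability at most $q'/2$, and every carrier leaf has base probability at most $q$. By Lemma 1(a), each of the $1+|\Sigma|d^h$ roots that feed the amplifier lies in $Y$ with probability at most $\kappa^{h_0}$. The add-on can reach $o$ only through one of these roots. A union bound completes the proof. ∎

We reduce from Label Cover. An instance is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. A labeling *satisfies* $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following consequence of the PCP and parallel repetition theorems [17–19].

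> For every $\delta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time reduction from SAT to biregular Label Cover instances over $\Sigma$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.

We may assume that the graph is regular. To arrange this, replace each vertex by as many copies as there are vertices on the opposite side. Replace each edge by all edges between the copies of its endpoints, with the same map. The new graph is biregular with equal sides, and hence regular. Choosing a random copy of each vertex shows that the optimal fraction of satisfied edges does not increase, and copying a labeling shows that it does not decrease.

*Proof of Theorem 5.* It suffices to prove the theorem with error $6\varepsilon$, for rational $\varepsilon<\min(a,1-a)$. Let $t=8\lambda/\varepsilon$ and $\delta=\varepsilon/t^2$. Take a regular Label Cover instance with $N$ vertices for this $\delta$. Set
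$$\alpha=\frac{(s-a)_+}{1-a},\qquad\beta=\frac{s-\alpha}{a}.$$
Then $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Moreover, $\alpha+a\beta=s$ and $R(s)=b_1s+b_2\alpha$.

*Construction.* Create a node $v_0$, and a node $(v,\tau)$ for each vertex $v$ and each label $\tau$. For each edge $e=(u,v)$, create $\lceil4\lambda N/\varepsilon\rceil$ *blocks*. A block has two parts:

- a fresh copy of the non-input nodes of the gadget for $\pi_e$, with inputs $v_0$, $\ell_\tau=(u,\tau)$ and $r_\tau=(v,\tau)$;
- an *audience* of $Q$ nodes, of which $\lfloor\alpha Q\rfloor$ follow $v_0$, $\lfloor\beta Q\rfloor$ follow the output of the gadget, and the rest are isolated.

Let $n_0$ be the total number of nodes outside the audiences, and take $Q=\lceil n_0/\varepsilon\rceil$. Then $n_0\le\varepsilon n$ and $1/Q\le\varepsilon$. Set $B=2(N+1)$. The gadgets have constant size, so the construction takes polynomial time.

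*Satisfiable case.* Take a labeling that satisfies all edges. Give both products to $v_0$ and to the $N$ nodes that represent this labeling, at total cost $B$. By Lemma 2(ii), the expected fraction of each audience that lies in $Y$ is at least
$$\alpha+\beta(a-3\varepsilon)-2/Q\ge s-5\varepsilon.$$
Hence $\sigma\ge\Delta\ge(s-6\varepsilon)n$.

*Unsatisfiable case.* Let $(S_1,S_2)$ cost at most $\lambda B$, and put $S=S_1\cup S_2$. Then $|S|\le4\lambda N$ and $\sigma(S_1,S_2)\le\sigma(S,S)$. Give each vertex $v$ the list of labels $\tau$ with $(v,\tau)\in S$. Call an edge *consistent* if its gadgets have a matched label.

At most $4\lambda N/t=\varepsilon N/2$ vertices have lists longer than $t$. By regularity, they meet at most a fraction $\varepsilon$ of the edges. Now choose a label uniformly and independently from each non-empty list, and label the other vertices arbitrarily. A consistent edge whose two lists have length at most $t$ is satisfied with probability at least $1/t^2$. Such edges therefore form a fraction at most $\delta t^2=\varepsilon$. So at most a fraction $2\varepsilon$ of all edges are consistent.

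At most a fraction $\varepsilon$ of the blocks contain a seed. Thus at least a fraction $1-3\varepsilon$ of the blocks contain no seed and belong to an inconsistent edge. In such a block, Lemma 2(i) bounds the expected fraction of the audience in $X$ by $\alpha+a\beta=s$. Lemma 2(iii) bounds the expected fraction in $Y$ by $\alpha+\varepsilon$. Counting all remaining nodes as owners of both products, we obtain
$$\Gamma(S)\le(s+4\varepsilon)n,\qquad\Delta(S,S)\le(\alpha+5\varepsilon)n.$$
Therefore $\sigma(S_1,S_2)\le(R(s)+5\varepsilon)n$. ∎

## 6 Conclusions and Future Work

With bundled seeds, the parameter $a$ of the LT-CP model is the market share above which the base product necessarily creates a market for the add-on. For one pair of products with comparable sample costs, the same bound determines the revenue per node that efficient algorithms can guarantee with a constant multiple of the budget.

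Three questions remain open. First, is there a critical share below 1 for the last product in a chain of three successive prerequisites? Theorem 1 cannot simply be applied twice, since the middle product violates the first condition in (4). Second, our extremal networks are directed, and unweighted undirected networks might obey a stronger bound. Third, the budget in Theorem 4 grows with $c_2/c_1$, and we do not know whether this is necessary when samples of the add-on are expensive.
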